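\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}[theorem]{Property}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}

\title{Polynomial-time Recovery of One-hidden-layer Neural Networks\\ under Unknown Input Distributions}
\author{Claude}
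\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a one-hidden-layer neural network (1NN) from noisy scalar labels when the input distribution is neither Gaussian nor known. We isolate two properties of the input, a Poincar\'e inequality and a Lipschitz score, under which the neurons of a well-conditioned network \emph{decouple}, with constants independent of the width and the dimension. Our setting contains every isotropic log-concave distribution whose potential is smooth with bounded Hessian, as well as Gaussian perturbations of arbitrary isotropic log-concave distributions and of arbitrary Lipschitz generative models. For all these inputs, we show that alternating least squares regression with a robust tensor decomposition converges linearly to the ground truth, without any initialization. A network with $k\le d$ neurons, output weights of both signs, biases and unknown activations, including ReLUs and sigmoids, is recovered to precision $\epsilon$ with $d^{C}(\sigma/\epsilon)^{O(1)}$ samples and time. Here $d$ is the input dimension, $\sigma$ is the noise level, and $C$ depends only on the conditioning of the network and of the distribution, not on $k$ or $\epsilon$. A statistical query lower bound shows that $C$ has to depend on the distribution. As far as we know, this is the first noise-tolerant recovery guarantee for scalar-output 1NNs that is \emph{polynomial} in the dimension, the width and the precision over a \emph{nonparametric} class of unknown input distributions.
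\end{abstract}

\section{Introduction}

A basic test for the theory of neural networks is whether the weights of a network can be computed efficiently from examples that it has labeled. For one hidden layer and Gaussian inputs, much is now known. Zhong, Song, Jain, Bartlett and Dhillon \cite{zsj17} combine a tensor initialization with gradient descent to recover linearly independent neurons, and later works relax their conditions on the activation, the biases and the weights \cite{glm18,bjw19,atv21,ddwz26,z26}.

The condition on the input has been much harder to relax. Under a Gaussian, the correlation of the label with a Hermite polynomial is a sum of rank-one tensors, one for each neuron. Under another distribution, the Hermite polynomials must be replaced by the higher-order score functions of its density \cite{jsa15}. The learner rarely knows these, and estimating them can take exponentially many samples \cite{gmov19}.

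Some condition on each side is needed. Learning is hard for arbitrary weights with Gaussian inputs \cite{lzz24}, and for random weights with arbitrary inputs \cite{dv20}; see also \cite{s18}. This leaves the question whether a well-conditioned network can be recovered under a distribution of which we know only that it is well-conditioned too. To our knowledge the question has been open even for a noisy sum of $d$ orthogonal ReLUs and a density $e^{-V}$ with $I\preceq\nabla^2V\preceq 2I$.

We answer it positively, with an algorithm that never estimates the density or its score. The paper makes four contributions.
\begin{enumerate}
\item Under a Poincar\'e inequality and a Lipschitz score, the variance of a well-conditioned network is comparable to the sum of the variances of its neurons (Theorem~\ref{thm:dec}). The same tool shows that a polynomial of \emph{constant} degree removes all but a small fraction of the error of a partial solution, however small that error already is (Theorem~\ref{thm:approx}).
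\item We give a tensor method that turns any predictor with $L^2$ error $e$ into a list of directions with total error $O(e)$ (Theorems~\ref{thm:moment} and~\ref{thm:list}). No factor of $k$ or $d$ is lost.
\item Alternating the two steps recovers the network in time $d^{C}(\sigma/\epsilon)^{O(1)}$ (Theorem~\ref{thm:main}). The guarantee also tolerates a misspecified model, with dimension-free error.
\item The exponent cannot be made independent of the Poincar\'e constant for statistical query algorithms, even for sums of orthonormal ReLUs (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{Related Work}

We group earlier results by what the learner knows about the input, and then list the techniques that we borrow.

\subsection{Gaussian or Known Inputs}
\cite{jsa15} recover a 1NN by decomposing a cross moment of the label with a known score function. For Gaussian inputs and noiseless labels, \cite{zsj17} obtain a sample complexity nearly linear in $d$ and logarithmic in $1/\epsilon$. \cite{glm18,bjw19,atv21} give polynomial-time algorithms for ReLU networks with non-degenerate weights, and \cite{ddwz26,z26} remove all conditioning assumptions when the output weights are positive. On Gaussian inputs these algorithms are preferable to ours, since their exponents do not depend on a condition number. They rely on exact identities for the input distribution, which are not available in our setting.

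\subsection{Unknown Inputs}
A single monotone neuron can be learned under very general distributions \cite{kkks11}. For many neurons we know of three approaches.

1) {\it Estimate the score.} \cite{gmov19} use a local likelihood estimator, whose sample complexity can be exponential in $d$.

2) {\it Use many outputs.} \cite{gklw19} handle symmetric input distributions when the network has at least as many outputs as neurons. They isolate a neuron by a linear combination of the outputs, which is impossible with a scalar label.

3) {\it Approximate by polynomials.} Polynomial and kernel regression \cite{kkms08,gkkt17} apply to broad classes of distributions. The degree grows with the precision, so the time is superpolynomial in $1/\epsilon$, and the weights are not recovered. \cite{dkm26} study robust learning of multi-index models under log-concave distributions. The multi-index structure helps when $k\ll d$, whereas we allow $k=d$.

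\subsection{Techniques}
Reading directions off the averaged derivatives of a regression function goes back to \cite{hs89}, and iterating this step to \cite{hjps01}. \cite{fvd18} look for rank-one matrices in the span of the Hessians of a network, and \cite{kp19} introduce the subspace power method that we use. Clipping the flattenings of a tensor before a random contraction is due to \cite{ss17}, building on \cite{mss16}. \cite{ddwz26} boost a list of coarse directions in the Gaussian case. Our variance inequality is of Ne\v{c}as type \cite{n66}; see \cite{bk20,cdh22} for weighted versions and for the use of Bochner's formula in their proofs. The lower bound follows the hidden-direction method of \cite{dks17}. The new point is that regression at a fixed degree and tensor decomposition can both be analyzed without any loss in $k$ or $d$, so that together they form a contraction.

\paragraph{Roadmap.} Section~\ref{sec:problem} states the model and its three properties. Section~\ref{sec:dec} presents the decoupling and approximation theorems, and Section~\ref{sec:tensor} the tensor method. They are combined in Section~\ref{sec:global}. Section~\ref{sec:lower} contains the lower bound.

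\section{Problem Formulation}\label{sec:problem}

We observe i.i.d.\ samples $(x,y)\in\R^d\times\R$, where $d\ge2$. The ground truth is
\[
f^*(x)=\sum_{i=1}^k\phi_i(w_i^\top x),\qquad k\le d,\qquad \|w_i\|=1 .
\]
The functions $\phi_i$ are unknown and may differ from each other. A standard neuron $v\,\phi(a^\top x+b)$ has $w_i=a/\|a\|$ and $\phi_i(t)=v\,\phi(\|a\|t+b)$. About the labels we assume only that $\E[(y-f^*(x))^4]\le\sigma^4$ for a given $\sigma\ge1$. We write
\[
\bar y(x)=\E[y\mid x],\qquad \opt=\|\bar y-f^*\|_{L^2},
\]
where $L^2$ refers to the law of $x$. In the usual model with mean-zero noise, $\opt=0$.

A random vector $z$ is \emph{$K$-Poincar\'e} if $\Var h(z)\le K\,\E\|\nabla h(z)\|^2$ for all locally Lipschitz $h$. We fix a constant $K\ge2$ and assume three properties throughout.

\begin{property}\label{pro:input}
The input has mean zero and can be written as $x=x_0+\xi$, where $x_0$ and $\xi$ are independent and $K$-Poincar\'e, and $\xi$ has a density $e^{-V}$ with $V$ smooth and $\|\nabla^2V\|\le K$. The case $x_0=0$ is allowed.
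\end{property}

\begin{property}\label{pro:weights}
The singular values of $W=[w_1\ \cdots\ w_k]$ lie in $[1/K,K]$.
\end{property}

\begin{property}\label{pro:act}
Each $\phi_i$ is continuous with $|\phi_i(0)|\le K$, and either {\bf (a)} holds for all $i$ or {\bf (b)} holds for all $i$.

{\bf (a)} $|\phi_i'(0)|\le K$, $\phi_i'$ is $K$-Lipschitz, $\phi_i''$ has total variation at most $K$, and $\int_{-K}^K(\phi_i''-a)^2\ge1/K$ for every $a\in\R$.

{\bf (b)} $\phi_i$ is piecewise linear with at most $K$ breakpoints and with slopes in $[-K,K]$. At some $t_i\in[-K,K]$ the slope jumps by $\gamma_i$, where $|\gamma_i|\ge1/K$, and no other breakpoint is within $1/K$ of $t_i$.
\end{property}

\begin{remark}
Property~\ref{pro:input} says that the distribution has no bottleneck and no sharp edge. It requires no symmetry and no independence between coordinates. Property~\ref{pro:weights} holds with high probability for random directions when $k\le0.99d$. Property~\ref{pro:act} says that all neurons are nonlinear and of comparable strength; the split into a smooth and a piecewise linear case follows \cite{zsj17}. The learner is given $K$, $k$ and $\sigma$, and nothing else about the instance.
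\end{remark}

\begin{theorem}\label{thm:examples}
Fix $L\ge1$. For some $K=K(L)$, Property~\ref{pro:input} holds for the following centered distributions.
\begin{enumerate}
\item Any log-concave density $e^{-V}$ with $V$ smooth, $\nabla^2V\preceq LI$ and $\Cov(x)\preceq LI$.
\item $x_0+\N(0,\tau^2I)$ with $\tau\in[1/L,L]$, where $x_0$ is any log-concave vector with $\Cov(x_0)\preceq LI$, or any $L$-Lipschitz image of a standard Gaussian of any dimension.
\end{enumerate}
Property~\ref{pro:act} holds for $\phi_i(t)=v_i\phi(a_it+b_i)$ with $|v_i|,a_i\in[1/L,L]$ and $|b_i|\le L$, where $\phi$ is the ReLU, the leaky ReLU $\max\{t,0.01t\}$, the squared ReLU, the sigmoid, $\tanh$, $\mathrm{erf}$ or the softplus.
\end{theorem}
Appendix~\ref{app:examples} has the proof. From now on, $C$ and $c$ denote large and small positive constants that depend only on $K$, while $O(1)$ is absolute. Time counts arithmetic operations on real numbers, with singular value decompositions, trigonometric functions and Gaussian sampling as polynomial-time primitives.

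\section{Decoupling of Neurons}\label{sec:dec}

Under a Gaussian, the interaction between neurons can be computed from Hermite expansions. The next theorem is our substitute for this computation.

\begin{theorem}[Special case of Theorem~\ref{thm:dec_formal}]\label{thm:dec}
Let $U=[u_1\ \cdots\ u_k]$ have unit columns and let $g_1,\dots,g_k:\R\to\R$ be measurable functions of polynomial growth. Then
\[
c\,\sigma_k^2(U)\sum_{i=1}^k\Var g_i(u_i^\top x)\le\Var\sum_{i=1}^kg_i(u_i^\top x)\le C\,\|U\|^2\sum_{i=1}^k\Var g_i(u_i^\top x).
\]
\end{theorem}

Our algorithm maintains a list of candidate directions. The list may miss some neurons and may contain many useless vectors. We measure its quality as follows.

\begin{definition}\label{def:acc}
A list $\cL$ of unit vectors is \emph{$\Delta$-accurate} if there are $\cI\subseteq[k]$ and $u_i\in\pm\cL$ for $i\in\cI$ such that $\|u_i-w_i\|\le1/2$,
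\[
\big\|[u_i]_{i\in\cI}\big\|\le32K^4,\qquad\text{and}\qquad\sum_{i\in\cI}\|u_i-w_i\|^2+(k-|\cI|)\le\Delta^2 .
\]
\end{definition}

The empty list is $\sqrt k$-accurate. Let $\Psi_\ell(x)=(1,x,x^{\otimes2},\dots,x^{\otimes\ell})$, viewed as a vector.

\begin{theorem}[Relative approximation at constant degree]\label{thm:approx}
There is $C_1=C_1(K)$, and for each $\theta\in(0,1)$ there is $\ell=\ell(K,\theta)$, such that the following holds. For $\cI$, $u_i$ and $\Delta$ as in Definition~\ref{def:acc}, some $\beta$ with $\|\beta\|\le\ell d$ satisfies
\[
\Big\|f^*-\beta^\top\Psi_\ell-\sum_{i\in\cI}\phi_i(u_i^\top x)\Big\|_{L^2}\le C_1\theta\Delta .
\]
\end{theorem}

\begin{remark}
Polynomials alone reach error $C_1\theta\sqrt k$, which is far more than the size of one neuron. What matters is that the same degree $\ell$ gains the same factor $\theta$ at every scale $\Delta$. The spectral bound in Definition~\ref{def:acc} prevents the errors $u_i-w_i$ from all pointing in one direction, in which case they would add up coherently.
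\end{remark}

Both theorems are proved in Appendix~\ref{app:dec}.

\section{Tensor Methods without Score Functions}\label{sec:tensor}

This section goes in the opposite direction, from a good predictor to a good list.

\subsection{Preliminary}
We cannot differentiate the labels, but we can differentiate a predictor that was fitted to them. We average its Hessian against whitened polynomials.

\begin{definition}\label{def:T}
Fix a degree $m$. Let $G$ be the symmetric matrix with $\beta^\top G\beta=\E[\psi^2+\|\nabla\psi\|^2+\|\nabla^2\psi\|_F^2]$ for $\psi=\beta^\top\Psi_m$. Let $\wh G\succeq0$ be an empirical version with $\|\wh G-G\|\le1/d$, and let $M=(\wh G+I/d)^{-1/2}$. For a function $h$, define the matrix
\[
\T h=\E\big[\mathrm{vec}(\nabla^2h(x))\,(M\Psi_m(x))^\top\big].
\]
For non-smooth $h\in L^2$, the Hessian is understood weakly (Appendix~\ref{app:sobolev}).
\end{definition}

\begin{theorem}\label{thm:moment}
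There is $m=m(K)$ such that {\rm (I)} $\|\T h\|_F\le C\|h\|_{L^2}$ for every $h\in L^2$, and {\rm (II)} $\T f^*=\sum_{i=1}^k(w_i\otimes w_i)\,b_i^\top$ for some vectors $b_i$, with $\sigma_k(\T f^*)\ge c$.
\end{theorem}

\subsection{Algorithm}
By Theorem~\ref{thm:moment}, a predictor close to $f^*$ yields an estimate $\wt P$ of the orthogonal projector $P$ onto $\mathrm{span}\{w_i\otimes w_i\}$. We view both as tensors of order four. In early rounds $\|\wt P-P\|_F$ is of order $\sqrt k$, so some components can be destroyed entirely. Algorithm~\ref{alg:list} finds the others. Its clipping step makes a random start succeed with inverse polynomial probability, and it also enforces the spectral bound of Definition~\ref{def:acc}.

\begin{algorithm}[t]
\caption{List Decoding of the Directions}\label{alg:list}
\begin{algorithmic}[1]
\Procedure{ListDecode}{$\wh T,\eta$}\Comment{Theorem~\ref{thm:list}}
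\State $\wt P\gets$ projector onto the top $k$ left singular vectors of $\wh T$; \ $Q\gets\wt P$; \ $\cL\gets\emptyset$
\State For $j=1,2,3,4$ in turn, lower to $K^3$ all larger singular values of the flattening $Q^{(j)}$
\For{$d^C\log(1/\eta)$ independent standard Gaussian matrices $\Gamma\in\R^{d\times d}$}
\State $z\gets$ top left singular vector of $Q(I,I,\Gamma)$
\State Repeat $C\log(d/\eta)$ times: $z\gets Q(z,z,z,I)/\|Q(z,z,z,I)\|$\label{line:power}
\State Add $z$ to $\cL$, unless a division by zero occurred
\EndFor
\State \Return $\cL$
\EndProcedure
\Procedure{Select}{$\cL$}\Comment{uses $\wt P$ and $Q$ from above}
\State Keep the $z\in\cL$ with $\|(I-\wt P)(z\otimes z)\|\le c_2$, and run line~\ref{line:power} on them again
\State \Return a maximal subset in which $\|z\pm z'\|>1/(2K)$ for all pairs
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

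\begin{theorem}\label{thm:list}
Let $e\ge0$ and $\eta\in(0,1/2)$, and suppose $\|\wh T-\T f^*\|_F\le e$. With probability at least $1-\eta$, \textsc{ListDecode} returns a $C(e+\eta)$-accurate list. If moreover $e+\eta\le c$, then on this event \textsc{Select}, run with a suitable $c_2=c_2(K)$, returns exactly $k$ vectors, and up to order and signs $\|\wh W-W\|_F\le C(e+\eta)$.
\end{theorem}

Theorems~\ref{thm:moment} and~\ref{thm:list} are proved in Appendix~\ref{app:tensor}.

\section{Global Convergence}\label{sec:global}

Let $R=C\log(d/\eta)$ and $N=\lceil C(dR^2/\eta)^2\rceil$. The procedure $\textsc{Regress}(\cL,\ell)$ draws fresh samples and fits $y$ by least squares with the features
\[
\Psi_\ell(x),\qquad\cos\frac{\pi j\,u^\top x}{2R},\qquad\sin\frac{\pi j\,u^\top x}{2R}\qquad(u\in\cL,\ j\in[N]),
\]
over coefficient vectors of norm at most $\ell d+CdR^2$. The next lemma is proved in Appendix~\ref{app:regress}.

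\begin{lemma}\label{lem:regress}
With $d^{C'}((|\cL|+1)\sigma/\eta)^{O(1)}$ samples and time, where $C'=C'(K,\ell)$, the following holds with probability at least $1-\eta$. The output $\wh f$ satisfies $\|\wh f-\bar y\|_{L^2}\le\|f-\bar y\|_{L^2}+3\eta$ for every $f=\beta^\top\Psi_\ell+\sum_{i\in\cI}\phi_i(u_i^\top x)$ with $\|\beta\|\le\ell d$, $\cI\subseteq[k]$ and $u_i\in\pm\cL$. The empirical version $\wh T$ of $\T\wh f$ satisfies $\|\wh T-\T\wh f\|_F\le\eta$.
\end{lemma}

\begin{algorithm}[t]
\caption{Recovery under an Unknown Distribution}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Recover1NN}{$K,k,\sigma,\epsilon$}\Comment{Theorem~\ref{thm:main}}
\State $\eta\gets\epsilon/d^{C}$; \ $\cL\gets\emptyset$; \ compute $M$ as in Definition~\ref{def:T}
\For{$t=0,1,\dots,\lceil\log_2(d/\eta)\rceil$}
\State $\wh f\gets\textsc{Regress}(\cL,\ell)$; \ $\wh T\gets$ empirical version of $\T\wh f$
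\State $\cL\gets\textsc{ListDecode}(\wh T,\eta)$
\EndFor
\State $\{\wh w_i\}\gets\textsc{Select}(\cL)$; \ $\sum_i\wh\phi_i(\wh w_i^\top x)\gets\textsc{Regress}(\{\wh w_i\},0)$
\State \Return $\wh f$ and $\{\wh w_i,\wh\phi_i\}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Polynomial-time recovery]\label{thm:main}
Assume Properties~\ref{pro:input}, \ref{pro:weights} and~\ref{pro:act}, and let $\epsilon\in(0,1)$. For a suitable $\ell=\ell(K)$, Algorithm~\ref{alg:main} uses $d^C(\sigma/\epsilon)^{O(1)}$ samples and time, and with probability at least $1-d^{-K}$ the following hold.
\begin{enumerate}
\item[\rm(I)] $\|\wh f-\bar y\|_{L^2}\le(1+1/K)\,\opt+\epsilon$.
\item[\rm(II)] If $\opt\le c$, it returns $k$ directions, and up to order and signs $\|\wh W-W\|_F\le C\,\opt+\epsilon$.
\item[\rm(III)] If $\opt=0$, it recovers the network, and each neuron up to an additive constant:
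\[
\Big\|\sum_{i=1}^k\wh\phi_i(\wh w_i^\top x)-f^*\Big\|_{L^2}\le\epsilon,\qquad\sum_{i=1}^k\Var\big(\wh\phi_i(\wh w_i^\top x)-\phi_i(w_i^\top x)\big)\le\epsilon^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Chebyshev's inequality, $d^C/\eta$ samples give $\|\wh G-G\|\le1/d$ with probability $1-\eta$. Each of the other $O(\log(d/\eta))$ random steps also fails with probability at most $\eta$, so all of them succeed with probability $1-d^{-K}$.

Suppose the list is $\Delta_t$-accurate at the start of round $t$, with $\Delta_0=\sqrt k$. Theorem~\ref{thm:approx} and Lemma~\ref{lem:regress} give
\begin{equation}\label{eq:round}
\|\wh f-\bar y\|_{L^2}\le\opt+C_1\theta\Delta_t+3\eta .
\end{equation}
By Theorem~\ref{thm:moment}, $\|\wh T-\T f^*\|_F\le C\|\wh f-f^*\|_{L^2}+\eta$. By Theorem~\ref{thm:list}, the next list is therefore $\Delta_{t+1}$-accurate with
\[
\Delta_{t+1}=C_2\,(2\,\opt+C_1\theta\Delta_t+4\eta).
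\]
The constant $C_2$ does not depend on $\theta$ or $\ell$, because $\T$ is bounded on all of $L^2$. We may thus choose $\theta=1/(4KC_1C_2)$ and $\ell=\ell(K,\theta)$, and obtain
\[
\Delta_t\le2^{-t}\sqrt d+4C_2\,\opt+8C_2\eta .
\]
Substituting this into \eqref{eq:round} in the last round proves (I). In that round $\|\wh T-\T f^*\|_F\le C(\opt+\eta)$, so Theorem~\ref{thm:list} proves (II).

If $\opt=0$, then $\|\wh W-W\|_F\le C\eta$. Since $|\phi_i'(t)|\le K(1+|t|)$, Fact~\ref{fac:marginal} gives $\|\phi_i(\wh w_i^\top x)-\phi_i(w_i^\top x)\|_{L^2}\le C\|\wh w_i-w_i\|$. By Lemma~\ref{lem:regress}, the last regression has error at most $C\sqrt d\,\eta$. Theorem~\ref{thm:dec}, applied to $\wh W$ and $g_i=\wh\phi_i-\phi_i$, now gives (III). Every list has size at most $d^C\log(1/\eta)$, and the complexity bound follows.
\end{proof}

\section{Dependence of the Exponent on the Distribution}\label{sec:lower}

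A statistical query with tolerance $\tau$ is a function $\varphi(x,y)\in[-1,1]$, and its answer is any number within $\tau$ of $\E\varphi$. In the next theorem the weights, the activation and the law of $\xi$ are as benign as possible. Only the Poincar\'e constant of $x_0$ forces $K$ to be large.

\begin{theorem}\label{thm:lower}
For all $a,b>0$ there are $k$ and $K$, and for every large $d$ a random instance satisfying Properties~\ref{pro:input}--\ref{pro:act}, with isotropic $x$, $\xi\sim\N(0,I/2)$, orthonormal $w_i$ and
\[
y=\sum_{i=1}^k\max\{w_i^\top x,0\}+\N(0,d^a),
\]
such that any algorithm making $d^b$ queries of tolerance $d^{-b}$ finds a unit vector $u$ with $\|W^\top u\|\ge0.1$ only with probability $o(1)$, for suitable valid answers.
\end{theorem}

So in this model $d^{C}(\sigma/\epsilon)^{O(1)}$ cannot be improved to $C\cdot(d\sigma/\epsilon)^{O(1)}$. The proof is in Appendix~\ref{app:lower}.

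\section{Conclusion}

Theorem~\ref{thm:main} shows that efficient recovery of a well-conditioned 1NN needs neither Gaussian inputs nor knowledge of the input density. The result concerns polynomial time and is not a practical method: our exponent is large, and we have not made it explicit. Overcomplete networks, neurons of very different strengths, and log-concave distributions with sharp edges are not covered and remain open.

\appendix

\section{Notation}

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_k(\cdot)$ is the $k$-th singular value. For a tensor $Q$ of order four, $Q^{(j)}\in\R^{d\times d^3}$ is its flattening along mode $j$. The vector $Q(a,a',a'',I)$ is its contraction on the first three modes, and the matrix $Q(I,I,\Gamma)$ is its contraction with $\Gamma$ on the last two.

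The dual vectors $\wt w_i$ are the columns of $W(W^\top W)^{-1}$. This matrix has norm at most $K$, and $\wt w_i^\top w_j=\mathbf 1_{i=j}$.

\section{Preliminaries}

\subsection{Useful Facts}

The Poincar\'e inequality tensorizes, so $(x_0,\xi)$ is $K$-Poincar\'e and $x$ is $2K$-Poincar\'e. It also implies $\Pr[|u^\top x|\ge t]\le Ce^{-ct}$ for unit $u$ \cite[Chapter 4]{bgl14}.

\begin{fact}\label{fac:kr}
For $U=[u_1\ \cdots\ u_k]$ and elements $b_i$ of a Hilbert space,
\[
\sigma_k^2(U)\sum_i\|b_i\|^2\le\Big\|\sum_iu_i\otimes b_i\Big\|^2\le\|U\|^2\sum_i\|b_i\|^2 .
\]
\end{fact}
\begin{proof}
Expand the $b_i$ in an orthonormal basis and treat each coordinate separately.
\end{proof}

\begin{fact}\label{fac:marginal}
There is $c_0=c_0(K)>0$ such that for $1/2\le\|u\|\le1$, the density $p_u$ of $u^\top x$ satisfies $p_u(t)\le Ce^{-c_0|t|}$ on $\R$ and $p_u(t)\ge c$ on $[-K,K]$.
\end{fact}
\begin{proof}
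First let $\|u\|=1$. The function $p_u(t)e^{Kt^2/2}=\E\int_{u^\perp}e^{Kt^2/2-V(tu+z-x_0)}\,dz$ is a mixture of log-convex functions of $t$, so it is log-convex. Hence
\begin{equation}\label{eq:mid}
p_u(t)^2\le e^{Ka^2}p_u(t+a)\,p_u(t-a).
\end{equation}
Taking square roots and integrating over $a\in[0,1]$ gives $p_u(t)\le e^{K/2}\Pr[|u^\top x-t|\le1]$, which proves the upper bound. By the tail bound, $p_u(t_0)\ge c$ for some $|t_0|\le C$. Then \eqref{eq:mid} at $t=t_0$, together with the upper bound, gives $p_u\ge c$ on $[-2K,2K]$. The general case follows by rescaling.
\end{proof}

Let $\nu(dt)=e^{-c_0|t|}dt$. By Fact~\ref{fac:marginal}, $\|g(u^\top x)\|_{L^4}\le C\|g\|_{L^4(\nu)}$ whenever $1/2\le\|u\|\le1$.

\begin{fact}\label{fac:poly}
Polynomials are dense in $L^4(\nu)$. Moreover, for all $B,\theta>0$ there is a finite set of polynomials, depending only on $K,B,\theta$, with the following property. If $|g(t)|\le B(1+|t|)$ and $g$ has variation at most $B(1+r)$ on $[-r,r]$ for all $r$, then $g$ is within $\theta$ of that set in $L^4(\nu)$.
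\end{fact}
\begin{proof}
If $h\in L^{4/3}(\nu)$ annihilates all polynomials, the Fourier transform of $h\nu$ is analytic in a strip and all its derivatives vanish at $0$. So $h=0$, which proves density. By Helly's selection theorem and dominated convergence, the functions $g$ form a precompact subset of $L^4(\nu)$. Take a finite $\theta/2$-net and approximate each of its points by a polynomial.
\end{proof}

\subsection{Weak Derivatives}\label{app:sobolev}

We regard all functions as functions of $(x_0,\xi)$ and let $\nabla$ act on $\xi$. On functions of $x$, this is the usual gradient. For $j\in\{0,1,2\}$, let $H^j$ be the Sobolev space with norm $\|F\|_{H^j}^2=\sum_{i\le j}\E\|\nabla^iF\|_F^2$. Functions that are smooth and compactly supported in $\xi$ are dense in it. Let $H^{-j}$ be the dual Hilbert space. The pairing $\langle h,F\rangle$ extends $\E[hF]$, and $\E h$ means $\langle h,1\rangle$. For vectors and matrices, squared norms are summed over the entries.

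Let $s=\nabla V(\xi)$. The adjoint of $\nabla$ maps a vector field $Z$ to $\nabla^*Z=s^\top Z-\mathrm{div}\,Z$.

\begin{lemma}\label{lem:div}
For $j\in\{0,1\}$, we have $\|\nabla^*Z\|_{H^j}\le C\|Z\|_{H^{j+1}}$.
\end{lemma}
\begin{proof}
By density, let $Z$ be smooth and compactly supported in $\xi$. Differentiation gives
\begin{equation}\label{eq:comm}
\partial_a\nabla^*Z=\nabla^*(\partial_aZ)+(\nabla^2V\,Z)_a .
\end{equation}
Integrating by parts twice,
\begin{equation}\label{eq:bochner}
\E(\nabla^*Z)^2=\E[Z^\top\nabla\nabla^*Z]=\E[Z^\top\nabla^2V\,Z]+\sum_{a,b}\E[\partial_aZ_b\,\partial_bZ_a].
\end{equation}
The right side is at most $K\|Z\|_{H^1}^2$, which is the case $j=0$. For $j=1$, apply this bound to each $\partial_aZ$ in \eqref{eq:comm} and sum over $a$.
\end{proof}

For $h\in H^{-j}$ and $j\in\{0,1\}$, we can thus define $\nabla h$ by $\langle\nabla h,Z\rangle=\langle h,\nabla^*Z\rangle$. This agrees with the ordinary gradient on $H^1$. Since $\E\nabla^*Z=0$,
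\begin{equation}\label{eq:easy}
\|\nabla h\|_{H^{-j-1}}\le C\|h-a\|_{H^{-j}}\qquad\text{for every constant }a .
\end{equation}
Let $1/2\le\|u\|\le1$. For a polynomial $g$ we have $\nabla^j[g(u^\top x)]=u^{\otimes j}g^{(j)}(u^\top x)$, so \eqref{eq:easy} gives
\begin{equation}\label{eq:ridge}
\|g^{(j)}(u^\top x)\|_{H^{-j}}\le C\|g(u^\top x)\|_{L^2}\le C\|g\|_{L^4(\nu)},\qquad j=1,2 .
\end{equation}
By continuity, this defines $g^{(j)}(u^\top x)\in H^{-j}$ for every $g\in L^4(\nu)$, and the identity and the bound remain valid.

\section{Examples of Distributions and Activations}\label{app:examples}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
By the recent resolution of the Kannan--Lov\'asz--Simonovits conjecture \cite[Theorem 1.1]{bkl26}, \cite{bak26}, every log-concave vector $z$ is $O(\|\Cov(z)\|)$-Poincar\'e. This result is used nowhere else, and for strongly log-concave densities the Brascamp--Lieb inequality suffices. An $L$-Lipschitz image of a standard Gaussian is $L^2$-Poincar\'e by the chain rule. Now take $x_0=0$ in the first example and $\xi\sim\N(0,\tau^2I)$ in the second.

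The ReLU and the leaky ReLU satisfy (b) with $t_i=-b_i/a_i$. For the other activations, $\phi''$ is bounded and has finite variation, and $\phi_i''$ is non-constant on $[-L^2-1,L^2+1]$. The parameters range over a compact set, so (a) holds with a uniform $K$.
\end{proof}

\section{Decoupling and Approximation}\label{app:dec}

\subsection{Main Results for Decoupling}

\begin{theorem}[Formal version of Theorem~\ref{thm:dec}]\label{thm:dec_formal}
The inequalities of Theorem~\ref{thm:dec} hold whenever $1/2\le\|u_i\|\le1$ and $g_i\in L^4(\nu)$. Moreover, $h=\sum_ig_i'(u_i^\top x)$ satisfies
\begin{equation}\label{eq:dec1}
\|h-\E h\|_{H^{-1}}^2\le C\|U\|^2\sum_i\|g_i\|_{L^4(\nu)}^2 .
\end{equation}
\end{theorem}
\begin{proof}
By density, let the $g_i$ be polynomials. By \eqref{eq:easy} and Lemma~\ref{lem:necas} below, the variance of any polynomial is within constant factors of the squared $H^{-1}$ norm of its gradient. Apply this to $\sum_ig_i(u_i^\top x)$, whose gradient is $\sum_iu_i\,g_i'(u_i^\top x)$, and to each summand. Fact~\ref{fac:kr} in the space $H^{-1}$ then gives the first statement. For the second,
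\[
\|h-\E h\|_{H^{-1}}^2\le C\Big\|\sum_iu_i\,g_i''(u_i^\top x)\Big\|_{H^{-2}}^2\le C\|U\|^2\sum_i\|g_i\|_{L^4(\nu)}^2,
\]
where the first step is Lemma~\ref{lem:necas}, and the second step uses Fact~\ref{fac:kr} and \eqref{eq:ridge}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Apply Fact~\ref{fac:poly} to $\phi_i'$ and integrate. This gives $\phi_i=q_i+r_i$ with $\|r_i'\|_{L^4(\nu)}\le\theta$, where the degree and the coefficients of the polynomial $q_i$ are bounded in terms of $K$ and $\theta$. Let $q(x)=\sum_{i\in[k]}q_i(w_i^\top x)-\sum_{i\in\cI}q_i(u_i^\top x)$. Then
\[
f^*-q-\sum_{i\in\cI}\phi_i(u_i^\top x)=\sum_{i\in\cI}\big(r_i(w_i^\top x)-r_i(u_i^\top x)\big)+\sum_{i\notin\cI}r_i(w_i^\top x).
\]
By Lemma~\ref{lem:move} below, the first sum has variance at most $C\theta^2\sum_{i\in\cI}\|u_i-w_i\|^2$ after a linear function $v^\top x$ with $\|v\|\le Ck$ is subtracted. By the Poincar\'e inequality and Fact~\ref{fac:kr}, the second sum has variance at most $C\theta^2(k-|\cI|)$. We add $v^\top x$ and the mean to $q$. The resulting polynomial has coefficient norm at most $k$ times a function of $K$ and $\theta$, so a large enough $\ell$ works.
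\end{proof}

\subsection{A Dimension-free Variance Inequality}

Here we show that \eqref{eq:easy} can be reversed.

\begin{lemma}\label{lem:necas}
For every polynomial $h(x)$ and $j\in\{0,1\}$, we have $\|h-\E h\|_{H^{-j}}\le C\|\nabla h\|_{H^{-j-1}}$.
\end{lemma}
\begin{proof}
Let $F\in H^j$. Applying Claim~\ref{cla:poisson} for each value of $x_0$ gives a field $Z$ with $\nabla^*Z=F-\E_\xi F$ and $\|Z\|_{H^{j+1}}\le C\|F\|_{H^j}$. Let $\bar h(x_0)=\E_\xi h(x_0+\xi)$. Then
\[
\E[(h-\E h)F]=\E[\nabla h^\top Z]+\E[(\bar h-\E h)F].
\]
The first term is at most $C\|\nabla h\|_{H^{-j-1}}\|F\|_{H^j}$. Let $Y=\E_\xi\nabla h$, which is the gradient of $\bar h$ in $x_0$. By the Poincar\'e inequality for $x_0$, the second term is at most $\sqrt K\|Y\|_{L^2}\|F\|_{L^2}$. Finally, $Y$ does not depend on $\xi$, so
$\|Y\|_{L^2}^2=\E[\nabla h^\top Y]\le\|\nabla h\|_{H^{-j-1}}\|Y\|_{L^2}$.
\end{proof}

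\begin{claim}\label{cla:poisson}
On functions of $\xi$, there is a linear map $F\mapsto Z$ with $\nabla^*Z=F-\E F$ and $\|Z\|_{H^{j+1}}\le C\|F\|_{H^j}$ for $j\in\{0,1\}$.
\end{claim}
\begin{proof}
Let $\mathsf L=\nabla^*\nabla$. For $\psi\in C_c^\infty$ we have $\E\|\nabla\psi\|^2=\E[\psi\,\mathsf L\psi]$, and \eqref{eq:bochner} with $Z=\nabla\psi$ gives $\E\|\nabla^2\psi\|_F^2\le\E(\mathsf L\psi)^2+K\E\|\nabla\psi\|^2$. Therefore
\begin{equation}\label{eq:elliptic}
\|\psi\|_{H^2}\le C(\|\psi\|_{L^2}+\|\mathsf L\psi\|_{L^2}).
\end{equation}
For smooth $V$, the operator $\mathsf L$ is essentially self-adjoint on $C_c^\infty(\R^d)$ \cite[Section 3.2]{bgl14}. So \eqref{eq:elliptic} extends to every $\psi\in L^2$ for which the distribution $\mathsf L\psi$ lies in $L^2$.

By density, let $F\in C_c^\infty$. The Poincar\'e inequality says that $\mathsf L$ has spectral gap at least $1/K$. Hence $\mathsf L\psi=F-\E F$ has a unique mean-zero solution, and $\|\psi\|_{L^2}\le K\|F\|_{L^2}$. It is smooth by elliptic regularity. Let $Z=\nabla\psi$. Then \eqref{eq:elliptic} gives the case $j=0$. By \eqref{eq:comm}, $\mathsf LZ_a=\partial_aF-(\nabla^2V\,Z)_a$. Applying \eqref{eq:elliptic} to each $Z_a$ and summing the squares gives the case $j=1$.
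\end{proof}

\subsection{Moving the Directions}

The next lemma uses only one derivative of $r_i$, which is what allows ReLUs.

\begin{lemma}\label{lem:move}
Let $\cI$ and $u_i$ be as in Definition~\ref{def:acc}. Let the $r_i$ be locally Lipschitz with $\|r_i'\|_{L^4(\nu)}\le\theta\le1$. Then some $v$ with $\|v\|\le Ck$ satisfies
\[
\Var\Big(\sum_{i\in\cI}\big(r_i(w_i^\top x)-r_i(u_i^\top x)\big)-v^\top x\Big)\le C\theta^2\sum_{i\in\cI}\|u_i-w_i\|^2 .
\]
\end{lemma}
\begin{proof}
Let $a_i=w_i-u_i$ and $z_i=u_i+ta_i$ for $t\in[0,1]$. Then $1/2\le\|z_i\|\le1$ and $\|[z_i]_{i\in\cI}\|\le32K^4$. Take $v=\int_0^1\sum_i\E[r_i'(z_i^\top x)]\,a_i\,dt$. By the Poincar\'e inequality, the left side is continuous in $r_i'\in L^4(\nu)$, so we may assume that the $r_i$ are polynomials.

Let $g_i=r_i'-\E r_i'(z_i^\top x)$ and $h_i=g_i(z_i^\top x)\,a_i^\top x$. The function inside the variance equals $\int_0^1\sum_ih_i\,dt$, so it suffices to bound $\Var\sum_ih_i$ for fixed $t$. By H\"older's inequality, $\|h_i\|_{L^2}\le C\theta\|a_i\|$. We have
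\[
\nabla h_i=z_iD_i+a_i\,g_i(z_i^\top x),\qquad D_i=g_i'(z_i^\top x)\,a_i^\top x .
\]
Solving for $z_iD_i$ and using \eqref{eq:easy} gives $\|D_i\|_{H^{-1}}\le C\theta\|a_i\|$. Hence
\[
\Var\sum_ih_i\le C\Big\|\sum_iz_iD_i\Big\|_{H^{-1}}^2+C\Big\|\sum_ia_i\,g_i(z_i^\top x)\Big\|_{L^2}^2\le C\theta^2\sum_i\|a_i\|^2 .
\]
The first step is Lemma~\ref{lem:necas}. The second step applies Fact~\ref{fac:kr} to the first term, and Theorem~\ref{thm:dec_formal} to each coordinate of the second term, which has mean zero.
\end{proof}

\section{Tensor Methods}\label{app:tensor}

\subsection{Main Result for the Averaged Hessian}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
By construction, $G\preceq M^{-2}\preceq G+(2/d)I$. So $\|\beta^\top M\Psi_m\|_{H^2}\le\|\beta\|$ for all $\beta$, and the row of $\T h$ indexed by $(a,b)$ has norm at most $\|\partial_a\partial_bh\|_{H^{-2}}$. Two applications of \eqref{eq:easy} give $\|\T h\|_F\le\|\nabla^2h\|_{H^{-2}}\le C\|h\|_{L^2}$, which is (I).

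The formula in (II) holds with $b_i=\langle\phi_i''(w_i^\top x),M\Psi_m\rangle$. Fix a unit vector $\alpha\in\R^k$ and take $h$ and $\psi$ from Lemma~\ref{lem:test} below. By Fact~\ref{fac:kr} and the Poincar\'e inequality, $\|\psi\|_{H^2}\le C$. Also $\psi=\beta^\top\Psi_m$ with $\|\beta\|\le C\sum_i|\alpha_i|\le C\sqrt d$. Therefore $\|M^{-1}\beta\|\le C$, and
\[
\Big\|\sum_i\alpha_ib_i\Big\|\ge\frac{\langle h,\psi\rangle}{\|M^{-1}\beta\|}\ge c .
\]
By Fact~\ref{fac:kr}, the matrix with columns $w_i\otimes w_i$ has smallest singular value at least $1/K$. This proves (II).
\end{proof}

\subsection{Test Polynomials of Bounded Degree}

\begin{lemma}\label{lem:test}
There is $m=m(K)$ and there are polynomials $\chi_i$, with degree and coefficients bounded by $m$, such that for every unit $\alpha\in\R^k$,
\[
\langle h,\psi\rangle\ge c,\quad\text{where}\quad h=\sum_i\alpha_i\phi_i''(w_i^\top x),\quad\psi=\sum_i\alpha_i\big(\chi_i(w_i^\top x)-\E\chi_i(w_i^\top x)\big).
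\]
\end{lemma}

\subsubsection{Smooth Activations}
\begin{proof}[Proof under Property~\ref{pro:act}(a)]
Fact~\ref{fac:marginal} gives $\Var\phi_i''(w_i^\top x)\ge c$, so $\Var h\ge c$ by Theorem~\ref{thm:dec_formal}. By Fact~\ref{fac:poly}, choose $\chi_i$ with $\|\chi_i-\phi_i''\|_{L^4(\nu)}\le\tau$. Theorem~\ref{thm:dec_formal} gives $\Var(h-\psi)\le C\tau^2$. For a small constant $\tau$, we get $\langle h,\psi\rangle=\Cov(h,\psi)\ge\frac12\Var h$.
\end{proof}

\subsubsection{Piecewise Linear Activations}
\begin{proof}[Proof under Property~\ref{pro:act}(b)]
Now $h$ is not a function, but \eqref{eq:dec1} with $g_i=\alpha_i\phi_i'$ gives
\begin{equation}\label{eq:hbound}
\|h-\E h\|_{H^{-1}}\le C .
\end{equation}
Fix a smooth $X$ supported in $[-1,1]$ with $X(0)=0$ and $X'(0)=1$. For $\tau<1/K$, let
\[
X_i(t)=\mathrm{sign}(\gamma_i)\,\tau X\Big(\frac{t-t_i}{\tau}\Big),\qquad Z=\sum_i\alpha_iX_i(w_i^\top x)\,\wt w_i,\qquad\psi_0=\sum_i\alpha_iX_i'(w_i^\top x).
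\]
Then $\psi_0=\mathrm{div}\,Z=s^\top Z-\nabla^*Z$. We pair $h$ with the two terms separately.

(I) {\it The term $\nabla^*Z$.} Let $p_i$ be the density of $w_i^\top x$. By \eqref{eq:ridge}, $|\int g''p_i|\le C\|g\|_{L^2(\R)}$ for $g\in C_c^\infty(\R)$. So $p_i''\in L^2(\R)$, and in particular $p_i\in C^1$. For a polynomial $g$,
\[
\langle g'(w_i^\top x),\nabla^*Z\rangle=\E[g''(w_i^\top x)\,w_i^\top Z]=\alpha_i\int g''X_ip_i=\alpha_i\int g\,(X_ip_i)'',
\]
where the second step uses $w_i^\top\wt w_j=\mathbf 1_{i=j}$. Both ends are continuous in $g\in L^4(\nu)$, so we may take $g=\phi_i'$. On the support of $X_i$, this function has the single jump $\gamma_i$. Thus the last integral equals $-\gamma_i(X_ip_i)'(t_i)=-|\gamma_i|p_i(t_i)$, and
\[
\langle h-\E h,-\nabla^*Z\rangle=\sum_i\alpha_i^2|\gamma_i|\,p_i(t_i)\ge c,
\]
with $c$ independent of $\tau$.

(II) {\it The term $Y=s^\top Z$.} Its gradient in $x_0$ is $\sum_i\alpha_iX_i'(w_i^\top x)(\wt w_i^\top s)\,w_i$. Its gradient in $\xi$ is the same plus $\nabla^2V\,Z$, and $\|Z\|\le C\tau$. For a unit vector $u$, integration by parts gives $\E(u^\top s)^2\le K$ and $\E(u^\top s)^4=3\,\E[(u^\top s)^2u^\top\nabla^2Vu]\le3K^2$. Also $\E X_i'(w_i^\top x)^4\le C\tau$. By Fact~\ref{fac:kr} and H\"older's inequality, both gradients have $L^2$ norm at most $C\tau^{1/4}$. The Poincar\'e inequality for $(x_0,\xi)$ gives $\|Y-\E Y\|_{H^1}\le C\tau^{1/4}$. With \eqref{eq:hbound}, we get $|\langle h-\E h,Y\rangle|\le C\tau^{1/4}$.

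Fix a small constant $\tau$, so that $\langle h-\E h,\psi_0\rangle\ge c$. By Fact~\ref{fac:poly}, choose $\chi_i$ with $\chi_i(0)=0$ and $\|\chi_i'-X_i''\|_{L^4(\nu)}\le\tau'$. Fact~\ref{fac:kr} and the Poincar\'e inequality give $\|\psi-(\psi_0-\E\psi_0)\|_{H^1}\le C\tau'$. Since $\E\psi=0$, the lemma follows from \eqref{eq:hbound} for a small constant $\tau'$.
\end{proof}

\subsection{Analysis of List Decoding}

This subsection proves Theorem~\ref{thm:list}. Let $E=Q-P$, where $Q$ is the clipped tensor, and let $e_i^2=\sum_{j=1}^4\|w_i^\top E^{(j)}\|^2$. We choose a small constant $\delta_0\le1/(4K^2)$, and after it a smaller constant $c_1$. Let $\cI=\{i:e_i\le c_1\}$.

\begin{proof}[Proof of Theorem~\ref{thm:list}]
By Claim~\ref{cla:clip}, $\sum_ie_i^2\le4K^2\|E\|_F^2\le Ce^2$. In particular $k-|\cI|\le Ce^2$. By Claim~\ref{cla:start} and a union bound, with probability $1-\eta$ every $i\in\cI$ has a run that starts within $\delta_0$ of $\pm w_i$. The iteration is an odd map, so we may take the sign to be positive. Let $u_i$ be the end of this run. Claim~\ref{cla:contract} gives $\|u_i-w_i\|\le\min\{\delta_0,Ce_i+\eta/\sqrt d\}$, and Claim~\ref{cla:spread} gives the spectral bound. So the list is $C(e+\eta)$-accurate.

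Now let $c_2=\delta_0/(8K^2)$ and let $e+\eta$ be small. Then $\cI=[k]$, $\|\wt P-P\|\le c_2$, and every $u_i$ passes the test in \textsc{Select}. By Claim~\ref{cla:rankone} with $\tau=2c_2$, each vector that passes is within $\delta_0$ of some $\pm w_i$. After the additional iterations, it is within $\min\{\delta_0,Ce_i+\eta/\sqrt d\}$ of it. Since $\|w_i\pm w_j\|\ge\sqrt2/K$ for $i\ne j$, exactly one vector is returned for each $i$.
\end{proof}

\begin{claim}\label{cla:clip}
We have $\|E\|_F\le\|\wt P-P\|_F\le Ce$, and $\|P^{(j)}\|,\|Q^{(j)}\|\le K^3$ for all $j\in[4]$.
\end{claim}
\begin{proof}
Let $T=\T f^*$, so that $P=TT^\dagger$. Since $\wt P\wh T$ is a best rank-$k$ approximation of $\wh T$, we have $\|(I-\wt P)\wh T\|_F\le e$, and hence $\|(I-\wt P)T\|_F\le2e$. The two projectors have equal rank, so
\[
\|\wt P-P\|_F=\sqrt2\,\|(I-\wt P)P\|_F\le2\sqrt2\,e/\sigma_k(T)\le Ce .
\]
Next, $P=\sum_iw_i\otimes w_i\otimes D_i$, where the $D_i$ are the rows of the pseudoinverse of $[w_i\otimes w_i]_{i\in[k]}$ and have norm at most $K$. By Fact~\ref{fac:kr}, $\|a^\top P^{(1)}\|\le K^2\|W^\top a\|\le K^3\|a\|$. The symmetries of $P$ give the same bound for the other modes.

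Each clipping is the Frobenius projection onto a convex set that contains $P$, so it does not increase the distance to $P$. As observed in \cite{ss17}, it multiplies one mode by a contraction, so it does not increase the norm of any flattening.
\end{proof}

\begin{claim}\label{cla:start}
For $i\in\cI$, a run starts within $\delta_0$ of $\pm w_i$ with probability at least $d^{-C}$.
\end{claim}
\begin{proof}
Write $\Gamma=g\,w_iw_i^\top+\Gamma'$, where $g\sim\N(0,1)$ is independent of $\Gamma'$. For $d\times d$ matrices $A_n$ and independent standard Gaussians $g_n$, \cite[Theorem 4.1.1]{t15} states that
\[
\E\Big\|\sum_ng_nA_n\Big\|\le\sqrt{2\log(2d)}\,\max\Big\{\Big\|\sum_nA_nA_n^\top\Big\|,\Big\|\sum_nA_n^\top A_n\Big\|\Big\}^{1/2}.
\]
For the slices of $Q$, the two norms are $\|Q^{(1)}\|^2$ and $\|Q^{(2)}\|^2$. By Jensen's and Markov's inequalities, $\|Q(I,I,\Gamma')\|\le r:=2K^3\sqrt{2\log(2d)}$ with probability at least $1/2$. Independently, $g\ge r/c_1$ with probability at least $d^{-C}$. On both events, $\|Q(I,I,\Gamma)/g-w_iw_i^\top\|\le e_i+c_1\le2c_1$. The top left singular vector $z$ then has $|z^\top w_i|\ge1-4c_1$, which suffices if $8c_1\le\delta_0^2$.
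\end{proof}

\begin{claim}\label{cla:contract}
Let $i\in\cI$ and let $z$ be a unit vector with $\delta=\|z-w_i\|\le\delta_0$. Then $\|Q(z,z,z,I)\|\ge1/2$, and the next iterate $z'$ satisfies
\[
\|z'-w_i\|\le\Big(1-\frac1{4K^2}\Big)\delta+Ce_i\le\delta_0 .
\]
\end{claim}
\begin{proof}
Write $w=w_i$ and $z=w+a$, so that $a=a_\perp-(\delta^2/2)w$ with $a_\perp\perp w$. Expanding the three factors gives $\|E(z,z,z,I)\|\le7e_i+2K^3\delta^3$. Since $P$ fixes $w\otimes w$,
\[
Q(z,z,z,I)=w+Ja_\perp+r,\qquad Jb:=2P(w,b,w,I),\qquad\|r\|\le C(\delta^2+e_i).
\]
The map $J$ is symmetric and positive semidefinite, and it preserves $w^\perp$. For a unit vector $b\perp w$, let $B=(wb^\top+bw^\top)/\sqrt2$. Then $\|B\|_F=1$ and $b^\top Jb=\|PB\|_F^2$. Every matrix in the range of $P$ maps $\wt w_i$ to a multiple of $w$. Hence $b^\top(B-PB)\wt w_i=1/\sqrt2$, and so $\|B-PB\|_F^2\ge1/(2K^2)$. It follows that $\|Ja_\perp\|\le(1-1/(2K^2))\delta$.

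As $Ja_\perp\perp w$, normalizing gives $\|z'-w\|\le\|Ja_\perp\|+2\|r\|$. The claim follows by choosing $\delta_0$ and then $c_1$ small enough.
\end{proof}

\begin{claim}\label{cla:spread}
For each $i\in\cI$, start the iteration within $\delta_0$ of $w_i$. After any number $n\ge\log_2d$ of steps, the iterates satisfy $\|[z_i]_{i\in\cI}\|\le32K^4$.
\end{claim}
\begin{proof}
Let $a_i=z_i-w_i$ and $A=[a_i]_{i\in\cI}$. The tensor $z_i^{\otimes3}$ is $a_i^{\otimes3}$ plus seven terms, each of which has $w_i$ as a factor and two other factors of norm at most $1$. By Fact~\ref{fac:kr}, $\|[z_i^{\otimes3}]_{i\in\cI}\|\le7K+\delta_0^2\|A\|$. One step multiplies this matrix by $Q^{(4)}$ and scales each column by at most $2$. So the next error matrix obeys
\[
\|A'\|\le K+2K^3(7K+\delta_0^2\|A\|)\le15K^4+\|A\|/2 .
\]
Initially $\|A\|\le\sqrt d$. After $n$ steps $\|A\|\le30K^4+1$, and adding $\|W\|\le K$ gives the claim.
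\end{proof}

\begin{claim}\label{cla:rankone}
If $\|z\|=1$ and $\|(I-P)(z\otimes z)\|\le\tau\le1/(4K^4)$, then $z$ is within $3K^2\tau$ of some $\pm w_i$.
\end{claim}
\begin{proof}
Write $zz^\top=\sum_i\alpha_iw_iw_i^\top+B$ with $\|B\|_F\le\tau$. Taking spectral norms shows that some $i$ has $|\alpha_i|\ge(1-\tau)/K^2$. Then $(\wt w_i^\top z)^2\ge|\alpha_i|-K^2\tau\ge1/(4K^2)$. Since $(\wt w_i^\top z)z=\alpha_iw_i+B\wt w_i$, the component of $z$ orthogonal to $w_i$ has norm at most $2K^2\tau$.
\end{proof}

\section{Error Bound for the Regression Step}\label{app:regress}

\begin{proof}[Proof of Lemma~\ref{lem:regress}]
Extend $\phi_i$ from $[-R,R]$ by reflection to a continuous function $\Phi_i$ of period $4R$. It is bounded by $CR^2$ and is $CR$-Lipschitz. By Fact~\ref{fac:marginal}, $\|(\Phi_i-\phi_i)(u_i^\top x)\|_{L^2}\le CR^2e^{-cR}$. By Parseval's identity for $\Phi_i'$ and the Cauchy--Schwarz inequality, the absolute values of the Fourier coefficients of $\Phi_i$ sum to at most $CR^2$, and those beyond frequency $N$ sum to at most $CR^2/\sqrt N$. So each $\phi_i(u_i^\top x)$ is within $\eta/d$ of a combination of features, and $f$ is within $\eta$ of a feasible function.

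Up to a constant, the population loss is a quadratic form in the coefficients. Its entries are expectations of products of two features, or of $y$ and a feature. Likewise, $\T\wh f$ is linear in the coefficients, and $\|M\|\le\sqrt d$. The number of these expectations, the variances of their integrands and the radius of the feasible ball are all at most $d^{C'}((|\cL|+1)\sigma/\eta)^{O(1)}$. By Chebyshev's inequality and a union bound, a sample size of the same form estimates the quadratic form within $\eta^2$ and $\T\wh f$ within $\eta$, uniformly over the ball. Minimizing a convex quadratic over a ball to accuracy $\eta^2$ takes polynomial time. The squared error of $\wh f$ then exceeds the best feasible one by at most $3\eta^2$, which proves the lemma.
\end{proof}

\section{Statistical Query Lower Bound}\label{app:lower}

In this section $h_j$ is the normalized Hermite polynomial of degree $j$, $f_0(z)=\sum_{i=1}^k\max\{z_i,0\}$, and constants may depend on $a$ and $b$.

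\subsection{Main Result for the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\ell\ge2$ with $\ell\min\{a,1/2\}>3b$, and take $k$ and $\rho$ from Lemma~\ref{lem:match} below. Let $W\in\R^{d\times k}$ be uniformly random with orthonormal columns. Let $x_0$ have density $\rho(W^\top x_0)$ with respect to $\N(0,I_d/2)$. Comparing variances and gradients with the Gaussian ones shows that $x_0$ is $(\sup\rho/\inf\rho)$-Poincar\'e. The input $x=x_0+\xi$ has density $\bar\rho(W^\top x)$ with respect to $\N(0,I_d)$, where $\bar\rho(z)=\E[\rho(z_0)\mid z]$. The case $j=0$ of the lemma shows that $x$ is centered and isotropic. So the three properties hold.

Let $\sigma_0=d^{a/2}$ and $\zeta\sim\N(0,1)$. For a query $\varphi$, let $\varphi_j(x)=\E_\zeta[\varphi(x,\sigma_0\zeta)h_j(\zeta)]$, so that $|\varphi_j|\le1$. The generating function of the Hermite polynomials gives
\[
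\E\varphi(x,y)=\sum_{j\ge0}\frac{1}{\sigma_0^j\sqrt{j!}}\,\big\langle\varphi_j,(\bar\rho f_0^j)(W^\top\cdot)\big\rangle,
\]
with inner products under $\N(0,I_d)$. Since $\E[\bar\rho f_0^j]\le C^j\sqrt{j!}$, the terms with $j>\ell$ contribute at most $C\sigma_0^{-\ell}$ for large $d$.

For $j\le\ell$, Lemma~\ref{lem:match} says that $\bar\rho f_0^j$ is a constant plus a function $r$ whose Hermite expansion starts above degree $\ell$. Let $r_W=r(W^\top\cdot)$, and let $W'$ be an independent copy of $W$. The Hermite expansion gives $|\langle r_W,r_{W'}\rangle|\le C\|W^\top W'\|^\ell$, and $\E\|W^\top W'\|^{2\ell}\le Cd^{-\ell}$. By the Cauchy--Schwarz inequality,
\[
\E_W\langle\varphi_j,r_W\rangle^2=\big\langle\varphi_j\otimes\varphi_j,\E_W[r_W\otimes r_W]\big\rangle\le\big(\E\langle r_W,r_{W'}\rangle^2\big)^{1/2}\le Cd^{-\ell/2}.
\]
So there is a number $A(\varphi)$, independent of $W$, from which $\E\varphi$ has mean square deviation at most $C(d^{-\ell/2}+d^{-a\ell})=o(d^{-3b})$.

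Run the algorithm with the answers $A(\varphi)$. Its queries and its output $u$ are then independent of $W$. By Markov's inequality and a union bound, all $d^b$ answers are valid with probability $1-o(1)$. Finally, $\E\|W^\top u\|^2=k/d$.
\end{proof}

\subsection{Matching Moments}

\begin{lemma}\label{lem:match}
For every $\ell$ there are $k$ and $\rho:\R^k\to\R$, bounded above and below by positive constants, such that the following holds for independent $z_0,z_1\sim\N(0,I_k/2)$ and $z=z_0+z_1$. We have $\E\rho(z_0)=1$, and
\[
\E\big[\rho(z_0)\,f_0(z)^j\,(q(z)-\E q(z))\big]=0
\]
for all $0\le j\le\ell$ and all polynomials $q$ of degree at most $\ell$.
\end{lemma}
\begin{proof}
Let $g_0(t)=\max\{t,0\}-1/\sqrt{2\pi}$ and $g_n=h_n$ for $n\in[\ell]$. Let $S_n$ be $k^{-1/2}$ times the sum of $g_n$ over the coordinates of $z$. Put $S=(S_0,\dots,S_\ell)$ and $\bar S=\E[S\mid z_0]$. Let $F_k(t)$ be the vector of all polynomials
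\[
t_0^j\,\big(\mu(t_1,\dots,t_\ell)-\E\mu(S_1,\dots,S_\ell)\big),
\]
where $0\le j\le\ell$ and $\mu$ is a monomial of degree between $1$ and $\ell$. It suffices to find $\rho$, a function of $\bar S$, with $\E[\rho F_k(S)]=0$. Indeed, $\rho$ and $f_0$ are then symmetric in the coordinates, so we may symmetrize $q$. A symmetric polynomial of degree at most $\ell$ is a polynomial of degree at most $\ell$ in $S_1,\dots,S_\ell$, and $f_0$ is affine in $S_0$.

As $k\to\infty$, the pair $(\bar S,S-\bar S)$ has bounded moments and converges in law to a pair $(Y,Y')$ of independent centered Gaussian vectors. The vector $Y$ is non-degenerate, because the $g_n$ are linearly independent and Gaussian convolution is injective. Since $(S_1,\dots,S_\ell)$ has identity covariance, the corresponding block of $\Sigma=\Cov(Y')$ is $\prec I$. So $D=\diag(\lambda,1,\dots,1)\succ\Sigma$ for a large $\lambda$. Let $F=\lim_kF_k$.

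We claim that the convex cone of the vectors $\E[\rho'(Y)F(Y+Y')]$, over bounded continuous $\rho'\ge0$, is the whole space. Otherwise it lies in a halfspace, so some $v\ne0$ makes the polynomial $\pi(t)=\E[v^\top F(t+Y')]$ nonnegative everywhere. The average of $\pi$ under $\N(0,D-\Sigma)$ equals the average of $v^\top F$ under $\N(0,D)$. The latter is zero, because $t_0$ is then independent of the standard Gaussian vector $(t_1,\dots,t_\ell)$. Thus $\pi=0$, and so $v^\top F=0$. This is impossible, as the entries of $F$ have distinct leading monomials.

Choose finitely many $\rho_n$ that realize the standard basis vectors and their negatives. For large $k$, the vectors $\E[\rho_n(\bar S)F_k(S)]$ are close to these, so they too generate the whole space as a cone. Hence there are $\lambda_n\ge0$ for which $\rho=1+\sum_n\lambda_n\rho_n(\bar S)$ satisfies $\E[\rho F_k(S)]=0$. Dividing $\rho$ by its mean completes the proof.
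\end{proof}

\end{document}
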